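# A square-root limit on tractable robust MPC design for polynomially conditioned plants, unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust model predictive controller of Alvarado, Krupa, Limon and Alamo needs two gains, a horizon and a terminal set. We ask how much of the tolerable disturbance is lost when these must be found in polynomial time. We consider controllable linear plants of order $n$ with polytopic constraints and a zonotopic disturbance set $\mathcal W$, and measure conditioning by a number $\kappa$ such that $\kappa\mathcal W$ contains the state constraint set. We prove that: (i) one determinant maximization problem, which does not involve $\mathcal W$, gives a gain that loses a factor $O(\sqrt n\log^{3/2}(2n\kappa))$, (ii) unless NP = ZPP, no polynomial-time procedure loses only $n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, even on stable plants with box constraints and $\kappa$ polynomial in $n$, and (iii) procedures that require a robust invariant ellipsoid can lose a factor of order $\kappa^{1/3}$ with two states.

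## 1. Introduction

Robust model predictive control (MPC) with tightened constraints [2, 3] is about as cheap online as nominal MPC. Its difficulty lies offline, in finding a feedback gain for which the tightened constraints are non-empty.

In [1], the authors use one gain for the tightening and another for the terminal set, and compute both from linear matrix inequalities. Following [4], the first gain must admit a robust invariant ellipsoid. The procedure may fail, and a failure does not show that suitable ingredients do not exist. Invariant ellipsoids are also a standard tool in peak-to-peak control [5], where they are known to be conservative [6].

In [7], the tightening is generated by a time-varying gain. In [8], it is generated by an affine disturbance feedback and optimized by convex programming, for given terminal ingredients. These methods change the parametrization, so they do not tell us how well one or two constant gains can be chosen.

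Several neighbouring problems are known to be hard. Stabilization by state feedback is NP-hard when the entries of the gain are confined to intervals [9]. Static output feedback stabilization has recently been proved NP-hard [10, 11], and verifying control invariance of a polytope is coNP-complete [12]. These results concern exact decisions, and they restrict the gain, hide part of the state or prescribe the set. In [1], the whole state is measured and the gains and terminal set are free.

This paper determines how far the design procedure of [1] can be improved, for polytopic constraints and zonotopic disturbances. Let $n$ be the order of the plant, and suppose that the state constraint set is at most polynomially larger than the disturbance set. The findings are:

- One convex problem gives a gain whose tolerable disturbance is within a factor $O(\sqrt n\log^{3/2}(2n))$ of the best possible. It needs no vertex enumeration and no tuning parameters.
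- Unless NP = ZPP, no polynomial-time procedure achieves $n^{1/2-\varepsilon}$. This holds for every horizon and every shape of terminal set.
- The difficulty comes from keeping the gain constant for many steps. Two explicit gains, applied alternately, handle all the hard plants.

The proofs borrow classical ideas. The factor $\sqrt n$ arises from determinant maximization as in Lewis' change of density [13]. Peak gains are bounded through Hankel-type quantities in the spirit of [14], and one logarithm comes from the dyadic splitting of Rademacher and Menshov. The random matrices of the lower bound are analysed with net arguments of the kind used by Gluskin [15], Szarek [16] and Kashin [17].

Section 2 poses the problem and Section 3 states the two theorems. Section 4 constructs the hard plants, Section 5 makes two comparisons, and Section 6 concludes. The longer proofs are in the appendices.

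**Notation.** $\mathcal B_M=[-1,1]^M$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. Parentheses stack vectors or matrices vertically. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$ for the sum of the absolute values of all entries. For $P\succeq0$, $\|x\|_P^2=x^\top Px$. For a gain $K$, $A_K=A+BK$ and $\bar K=(I,K)$. ZPP is the class of problems solvable without error in expected polynomial time.

## 2. Problem statement

Consider the plant
$$x^+=Ax+Bu+w,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\quad w\in\mathcal W=H\mathcal B_M .$$
As in [1], $(A,B)$ is controllable, and $\mathcal X$ and $\mathcal U$ are compact polytopes with the origin in their interiors. We write
$$\mathcal X\times\mathcal U=\{z:c_i^\top z\le1,\ i=1,\dots,p\}.$$
The plant is *$\kappa$-conditioned*, with $\kappa\ge1$, if $\mathcal X\subseteq\kappa\mathcal W$. In statements about running time, the data are rational.

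For a gain $K$, let $\mathcal H(i)=\bigoplus_{j<i}A_K^j\mathcal W$, with $\mathcal H(0)=\{0\}$, and let $\mathcal L(N)=A_K^{N-1}\mathcal W$.

**Definition 1.** A *design for $\mathcal W$* consists of gains $K,K_t$, a horizon $N\ge1$ and a non-empty compact convex set $\Omega$, such that $A_K$ and $A_{K_t}$ are Schur stable, $\mathcal U\ominus K\mathcal H(N)\neq\emptyset$, and
$$A_{K_t}\Omega\oplus\mathcal L(N)\subseteq\Omega,\qquad \Omega\subseteq\mathcal X\ominus\mathcal H(N),\qquad K_t\Omega\subseteq\mathcal U\ominus K\mathcal H(N-1).\tag{1}$$

This is Assumption 1 of [1], under which that controller is recursively feasible and input-to-state stable. We omit the terminal weight, since it exists exactly when $A_{K_t}$ is Schur stable. A design for $\mathcal W$ is also a design for $\alpha\mathcal W$ when $0<\alpha\le1$.

**Definition 2.** A *design procedure* is an algorithm that returns a design for $\mathcal W$ or reports failure. It has *factor $\Gamma$* if it succeeds whenever a design for $\Gamma\mathcal W$ exists.

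A *response* is a sequence of matrices $Z_j=(X_j,U_j)$, $j\ge0$, with $X_0=H$ and $X_{j+1}=AX_j+BU_j$. Its *load* is
$$\max_i\sum_{j\ge0}|c_i^\top Z_j|_1 .$$
This is the largest fraction of a constraint consumed by the associated tightening. A sequence of gains $K_j$ generates a response through $U_j=K_jX_j$.

**Proposition 1.** *(i) If a design for $\alpha\mathcal W$ exists, then some gain sequence that changes at most once generates a response of load at most $1/\alpha$.*

*(ii) If $A_K$ is Schur stable and the constant gain $K$ has load at most $1/2$, then a design for $\mathcal W$ exists.*

*Proof.* (i) By scaling, take $\alpha=1$. Use $K$ for $j<N-1$ and $K_t$ afterwards. The closed set $\Omega$ is invariant under the stable matrix $A_{K_t}$, so it contains $0$. By (1), it therefore contains every partial sum of $\bigoplus_{j\ge N-1}X_j\mathcal B_M$. The other two inclusions in (1) place every partial sum of $\bigoplus_{j\ge0}Z_j\mathcal B_M$ in $\mathcal X\times\mathcal U$. Taking support functions gives the claim.

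(ii) Take $K_t=K$, $N=1$, and the closure of $\bigcup_i\mathcal H(i)$ as $\Omega$. Then $\mathcal W\subseteq\Omega\subseteq\frac12\mathcal X$ and $K\Omega\subseteq\frac12\mathcal U$. ∎

## 3. Proposed design and its limit

We compute the gain from the convex problem
$$\begin{aligned}\max_{\Xi}\quad&\log\det\Delta(\Xi)\\ \text{s.t.}\quad&\Xi=\begin{bmatrix}S&Y^\top\\Y&V\end{bmatrix}\succeq0,\qquad c_i^\top\Xi c_i\le1,\quad i=1,\dots,p,\\&\Delta(\Xi):=S-[A\ \ B]\,\Xi\,[A\ \ B]^\top\succ0,\end{aligned}\tag{2}$$
by setting $K=YS^{-1}$. The matrix $\Xi$ can be read as the stationary covariance of $(x,u)$ under white noise of covariance $\Delta$. Thus (2) seeks the Gaussian noise of largest entropy under which every $c_i^\top z$ can be kept at variance at most one. The set $\mathcal W$ does not appear.

The feasible set is bounded, because the $c_i$ span $\mathbb R^{n+m}$. It also has a strictly feasible point. Indeed, controllability gives a response with $X_0=I$ that vanishes from step $n$ on, and $\Xi_0=\sum_jZ_jZ_j^\top$ satisfies $\Delta(\Xi_0)=I$. It suffices to add a small multiple of $I$ to $\Xi_0$ and scale down. This point and the bound on the feasible set have polynomial bit size. Hence the ellipsoid method [20] solves (2) to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

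**Theorem 1 (Guarantee).** *Let $T=2^L$ for an integer $L\ge0$. Let $K$ come from a feasible point of (2) whose value is within $1/(8T)$ of the optimum. Then $A_K$ is Schur stable, and the following hold for every zonotope $\mathcal W$.*

*(i) If some response has finite load $\gamma$, then*
$$\bar K\mathcal H(T)\subseteq3\gamma\sqrt n\,(L+2)^{3/2}\,(\mathcal X\times\mathcal U).$$

*(ii) Suppose that the plant is $\kappa$-conditioned, $T\ge\kappa n^2$, and $\bar K\mathcal H(T)\subseteq\frac14(\mathcal X\times\mathcal U)$. Then $K$ has load at most $1/2$, and $\mathcal L(N)\subseteq2^{-l}\mathcal X$ for all integers $l\ge0$ and $N>lT$.*

*Consequently, given $\kappa$, there is a design procedure for $\kappa$-conditioned plants that runs in time polynomial in the input length and $\kappa$, and has factor*
$$12\sqrt n\,\big(\log_2(\kappa n^2)+3\big)^{3/2}.$$

The proof is in Appendix A.

**Remark 1.** The terminal gain remains free, as intended in [1]. Under (ii), take any stabilizing $K_t$ and a contractive ellipsoid $\Omega$ for $A_{K_t}$ with $\bar K_t\Omega\subseteq\frac12(\mathcal X\times\mathcal U)$. These complete a design for all large $N$.

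The second theorem shows that the exponent of $n$ cannot be lowered.

**Theorem 2 (Lower bound).** *Fix $0<\varepsilon<1/2$. Unless NP = ZPP, no polynomial-time design procedure has factor $n^{1/2-\varepsilon}$. This remains true for $n^{90}$-conditioned plants in which $A$ is Schur stable, $\mathcal X$ and $\mathcal U$ are symmetric boxes, $m,M\le2n$, and all data are ratios of integers bounded by a polynomial in $n$.*

The proof occupies Section 4 and Appendices B and C.

## 4. Construction of the hard plants

We reduce from the NP-complete problem of deciding whether a graph with $d$ vertices has an independent set of size $k$. We may assume that $d$ is large, that $2\le k\le d$, and that the edge set $E$ is non-empty.

### 4.1. Dimensions and matrices

Fix $q=\lceil7/\varepsilon\rceil$ and put
$$h=d^{2q},\qquad g=16h,\qquad b=d^4g,\qquad \ell=|E|\,b,\qquad n=\ell+dg+2h,$$
$$\Gamma=d^{q-9},\qquad t=n^7,\qquad \tau=4nt,\qquad \rho=1-1/\tau .$$
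For large $d$ we have $n\le d^6g=16d^{2q+6}$, and hence $n^{1/2-\varepsilon}\le\Gamma\le\sqrt n$.

Orient the edges arbitrarily. Let $F_0,F_1\in\mathbb R^{dg\times\ell}$ consist of $g\times b$ blocks, indexed by a vertex and an edge. For each edge $f$, the matrix $F_0$ has a block $G_{f,0}$ at the tail of $f$, and $F_1$ has a block $G_{f,1}$ at its head. All other blocks are zero. The entries of these blocks, and those of a further matrix $D\in\mathbb R^{h\times kg}$, are independent uniform signs. Define
$$J=[I_{kg}\ \ 0]\in\mathbb R^{kg\times\ell},\qquad F(\Theta)=F_0(I-\Theta)+F_1\Theta\quad\text{for }\Theta\in\mathbb R^{\ell\times\ell}.$$

### 4.2. Dynamics and constraints

The state is $x=(\xi,e,s,\chi)$, with blocks of dimensions $\ell,dg,h,h$. The input is $u=(v,y,r)$, with blocks of dimensions $\ell,kg,n$. We take $A=\rho A_0$ and $B=\rho B_0$, where
$$A_0x+B_0u=\big(\xi,\ \ e+F_0(\xi-v)+F_1v,\ \ -s,\ \ s-Dy\big)+r.\tag{3}$$
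The disturbance matrix is $H=[H_0\ \ \tau^{-8}I_n]$ with $H_0=(I_\ell,0,DJ,0)$. The constraints are
$$\|(\xi,e,s)\|_\infty\le\tau^3,\qquad\|\chi\|_\infty\le\tau^{-1},\qquad\|(v,y)\|_\infty\le4\tau,\qquad\|r\|_\infty\le\tau^{-3}.\tag{4}$$
The eigenvalues of $A$ are $0$ and $\pm\rho$. The weak input $r$ makes the plant controllable. Moreover, $\mathcal X\subseteq\tau^{11}\mathcal W$.

The idea is as follows. To keep $\chi$ small with a small load, the input $y$ must approximate the alternating signal $(-\rho)^jJ\xi_0$. The state $s$ holds only a compressed copy of that signal. A constant gain must therefore store it elsewhere, in about $kg$ unused directions of the state.

The available directions are those of $e$, which has $g$ leaky integrators per vertex. Each edge feeds its part of $\xi$ into the integrators at its two ends, and $v$ decides how that part is split. The vertices that can be kept unused form an independent set.

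**Proposition 2.** *(i) If the graph has an independent set of size $k$, then for every choice of the signs some constant stabilizing gain has load at most $1/2$.*

*(ii) If it has none, then with probability $1-o(1)$ as $d\to\infty$, every gain sequence that changes at most $n$ times has load greater than $\Gamma$.*

The proof is in Appendix B.

*Proof of Theorem 2.* Draw the signs, and run the supposed procedure on this plant with the disturbance set $\mathcal W/\Gamma$. The instance has the stated form, since $\Gamma\tau^{11}\le n^{90}$ for large $d$.

If the independent set exists, Propositions 2(i) and 1(ii) give a design for $\mathcal W$. The procedure then succeeds for every draw. Otherwise, by Propositions 2(ii) and 1(i), there is no design for $\mathcal W/\Gamma$ with probability at least $2/3$, and the procedure reports failure.

This is a randomized polynomial-time test that never rejects a positive instance. Thus NP $\subseteq$ coRP, which implies NP = ZPP. ∎

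**Remark 2.** The load of a constant gain is a closed-loop peak-to-peak gain. Proposition 2 therefore gives the same inapproximability for $\ell_1$ synthesis by static state feedback.

## 5. Case study

### 5.1. Comparison with the ellipsoidal design

For any $\Gamma\ge1$, put $\tau=9\Gamma^2$ and
$$A=\operatorname{diag}(0,1-1/\tau),\quad B=I_2,\quad H=\operatorname{diag}(1,1/\tau),\quad\mathcal X=2\Gamma\mathcal B_2,\quad\mathcal U=\tau^{-1}\mathcal B_2 .$$
The gain $K=0$ has load $1/(2\Gamma)$, so a design for $\Gamma\mathcal W$ exists.

The procedure of [1, Section 4.1] requires a centred ellipse in $\mathcal X$ that is robustly invariant for $\mathcal W$, with inputs in $\mathcal U$. Suppose that one exists, and let $\eta$ be its largest second coordinate. Start from its highest point and take $w_2=1/\tau$. As $w_1$ varies, the successors fill a horizontal segment of length $2$ at height at least $(1-1/\tau)\eta$.

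The horizontal chord through the origin has length at most $4\Gamma$. The chord at that height therefore has length at most $4\Gamma\sqrt{2/\tau}<2$, a contradiction.

This plant is $\kappa$-conditioned with $\kappa=18\Gamma^3$. Requiring an invariant ellipsoid thus loses a factor of at least $(\kappa/18)^{1/3}$, whereas (2) loses $O(\log^{3/2}\kappa)$.

### 5.2. Comparison with time-varying tightening

On the plants of Section 4, apply the alternating gains $v=0$, $r=0$, $y=(-1)^jJ\xi$. The estimates (10) in Appendix B hold for this choice too, so its load is at most $1/2$ for every graph.

For a graph with no independent set of size $k$, and most choices of the signs, no design exists even for $\mathcal W/n^{1/2-\varepsilon}$. The parametrization of [1] can therefore lose $n^{1/2-\varepsilon}$ against time-varying tightening, with no complexity assumption. Theorem 1(i) applies to all responses, so this exponent is sharp for polynomially conditioned plants.

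## 6. Conclusions

For polynomially conditioned plants with zonotopic disturbances, the best factor of a polynomial-time design procedure for the controller of [1] is $n^{1/2+o(1)}$, unless NP = ZPP. Problem (2) attains it with a gain that does not depend on the shape of the disturbance set.

These are worst-case results about the size of the tolerable disturbance. They do not address closed-loop cost or the domain of attraction. We have not determined the power of the logarithm, or whether the reduction can be made deterministic.

## Appendix A. Proof of the guarantee of the proposed design

Let $\Xi$ be the given feasible point and $\Delta=\Delta(\Xi)$.

**Optimality conditions.** Problem (2) attains its optimum at some $\Xi^*$ and satisfies Slater's condition. Put $P=\Delta(\Xi^*)^{-1}$. There are multipliers $\nu_i\ge0$ and $\Psi\succeq0$ such that, for all $z=(x,u)$,
$$\sum_i\nu_i(c_i^\top z)^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|z\|_\Psi^2,\tag{5}$$
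with $\operatorname{tr}(\Psi\Xi^*)=0$ and $\nu_ic_i^\top\Xi^*c_i=\nu_i$.

Read (5) as a matrix identity. Its trace product with $\Xi^*$ gives $\sum_i\nu_i=n$. Its trace product with $\Xi$ gives $\operatorname{tr}(\Psi\Xi)+\operatorname{tr}(P\Delta)\le n$. The eigenvalues $\lambda_l$ of $P\Delta$ satisfy $\sum_l\ln\lambda_l\ge-1/(8T)$. Hence
$$\operatorname{tr}(\Psi\Xi)+\sum_l(\lambda_l-1-\ln\lambda_l)\le\frac1{8T}.$$
All terms are non-negative, and $1/8<\ln2-1/2$. Therefore every $\lambda_l\ge1/2$, and so $S\succeq\Delta\succeq\frac12P^{-1}$.

A Schur complement gives $\Xi\succeq\bar KS\bar K^\top$, whence $S\succeq A_KSA_K^\top+\Delta$. Thus $A_K$ is Schur stable, and
$$\|\bar Kx\|_\Psi^2\le\frac{\|x\|_P^2}{4T},\qquad\sum_{l\ge0}A_K^lP^{-1}(A_K^l)^\top\preceq2S,\qquad c_i^\top\bar KS\bar K^\top c_i\le1.\tag{6}$$

**Energy of the given response.** Discard any zero columns of $H$. Define
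$$\pi_k=\gamma\sum_i\nu_i\sum_j|(c_i^\top Z_j)_k|,\qquad\text{so that}\qquad\sum_k\pi_k\le n\gamma^2 .$$
For a finitely supported sequence $a_0,a_1,\dots$ in $\mathbb R^M$, put
$$\|a\|_\pi^2=\sum_{s,k}\pi_ka_{s,k}^2,\qquad z_t=(x_t,u_t)=\sum_{s\le t}Z_{t-s}a_s.$$
By Cauchy–Schwarz, $(c_i^\top z_t)^2\le\gamma\sum_{s\le t}\sum_k|(c_i^\top Z_{t-s})_k|\,a_{s,k}^2$. Summing gives
$$\sum_t\sum_i\nu_i(c_i^\top z_t)^2\le\|a\|_\pi^2.$$

Suppose that $a_s=0$ for $s>t_0$. From $t_0$ on, $z_t$ follows the undisturbed dynamics, and it tends to zero because the load is finite. Summing (5) gives
$$\|x_{t_0}\|_P^2+\sum_{t\ge t_0}\|z_t\|_\Psi^2\le\|a\|_\pi^2.\tag{7}$$
Applied to a single impulse, this shows that $\pi_k>0$. By causality, it also gives $\|x_t\|_P\le\|a\|_\pi$ for every $a$ and $t$.

Next, if $a$ is supported in an interval $\mathcal I$ of length $2^l$, then
$$\Big(\sum_{t\in\mathcal I}\|z_t\|_\Psi^2\Big)^{1/2}\le(l+1)\|a\|_\pi.\tag{8}$$
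For $l=0$ this follows from (7). For $l>0$, split $\mathcal I$ and $a$ into two halves. By induction, the effects of the two halves on their own subintervals have joint norm at most $l\|a\|_\pi$. By (7), the effect of the first half on the second subinterval has norm at most $\|a\|_\pi$. This proves (8).

**Comparison with the constant gain.** Let $a$ be supported in $[0,T)$. Put
$$\tilde x_t=\sum_{s\le t}A_K^{t-s}Ha_s,\qquad \mu=\max_{t<T}\|\tilde x_t\|_P.$$
The difference $z_t-\bar K\tilde x_t$ follows the undisturbed dynamics from the zero state. Hence (5) gives, for $t<T$,
$$\|x_t-\tilde x_t\|_P^2\le\sum_{s<T}\|z_s-\bar K\tilde x_s\|_\Psi^2.$$
By (6)–(8), $\mu\le\|a\|_\pi+(L+1)\|a\|_\pi+\mu/2$. Therefore $\|\tilde x_{T-1}\|_P\le2(L+2)\|a\|_\pi$. The dual form of this inequality is
$$\sum_{j<T}\sum_k\frac{(\phi^\top A_K^jH)_k^2}{\pi_k}\le4(L+2)^2\,\phi^\top P^{-1}\phi\qquad\text{for all }\phi\in\mathbb R^n.\tag{9}$$

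**Proof of (i).** Fix $i$ and put $\theta_{jk}=(c_i^\top\bar KA_K^jH)_k$. Apply (9) with $\phi^\top=c_i^\top\bar KA_K^l$ and sum over $l\ge0$. Each $\theta_{jk}$ with $j<T$ occurs $j+1$ times. By (6),
$$\sum_{j<T}\sum_k\frac{(j+1)\,\theta_{jk}^2}{\pi_k}\le8(L+2)^2 .$$
We also have $\sum_{j<T}\sum_k\pi_k/(j+1)\le n\gamma^2(L+1)$. Cauchy–Schwarz now gives
$$\sum_{j<T}\sum_k|\theta_{jk}|\le3\gamma\sqrt n\,(L+2)^{3/2}.$$
The left side is the support function of $\bar K\mathcal H(T)$ at $c_i$.

**Proof of (ii).** By John's theorem, we may choose coordinates in which $\mathcal W$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt n$. Since $\mathcal H(T)\subseteq\frac\kappa4\mathcal W$, every unit vector $\phi$ satisfies $\sum_{j<T}\|\phi^\top A_K^j\|\le\kappa\sqrt n/4$. Summing over an orthonormal basis gives
$$\sum_{j<T}\|A_K^j\|\le\kappa n^{3/2}/4.$$
Thus some $j$ with $1\le j<T$ has $\|A_K^j\|\le1/(4\sqrt n)$, and so $A_K^j\mathcal W\subseteq\frac12\mathcal W$. It follows that
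$$A_K^{lj+i}\mathcal W\subseteq2^{-l}A_K^i\mathcal W\subseteq2^{-l}\mathcal X\qquad(l\ge0,\ 0\le i<j).$$
This gives the claim on $\mathcal L(N)$ and bounds the load by $\frac14\sum_l2^{-l}=\frac12$.

**The procedure.** Take $L=\lceil\log_2(\kappa n^2)\rceil$ and solve (2) to accuracy $1/(8T)$. Check the inclusion $\bar K\mathcal H(T)\subseteq\frac14(\mathcal X\times\mathcal U)$ by support functions, and report failure if it is false. By Proposition 1(i) and part (i), it is true whenever a design exists for $12\sqrt n(L+2)^{3/2}\mathcal W$.

If it is true, take $K_t=K$ and $\Omega=\{x:x^\top S^{-1}x\le1/4\}$. By (6), $\bar K\Omega\subseteq\frac12(\mathcal X\times\mathcal U)$. The matrix $S-A_KSA_K^\top$ is positive definite and has polynomial bit size. Hence $A_K\Omega\oplus2^{-l}\mathcal X\subseteq\Omega$ once $l$ exceeds a fixed polynomial in the input length and $\log T$. By part (ii), $N=lT+1$ completes a design. ∎

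## Appendix B. Proof of the gap between positive and negative instances

Throughout this appendix and the next, $q$ is fixed and $d\to\infty$. Put $\Lambda=g^{3/2}/d^2=4d^{q-2}g$. We use the following lemma, proved in Appendix C.

**Lemma 1.** *Suppose that the graph has no independent set of size $k$. With probability $1-o(1)$, both of the following hold.*

*(a) For every $\Theta$ with $|\Theta|_1\le\Lambda$, at least $(d-k+\frac12)g$ singular values of $F(\Theta)$ are $\ge1$.*

*(b) For every $\Phi$ with $|\Phi-J|_1\le\Lambda$ and $|D(\Phi-J)|_1\le1$, at least $kg-h$ singular values of $\Phi$ are $\ge1/2$.*

*Proof of Proposition 2(i).* Let $R\in\mathbb R^{kg\times dg}$ select the blocks of the independent set. Let $\Theta$ be block diagonal, with block $I_b$ for each edge whose tail is in the set and block $0$ for the other edges. Every edge then feeds only a vertex outside the set, so $RF(\Theta)=0$. Use the gain
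$$v=\Theta\xi,\qquad y=J\xi-\tau^5Re,\qquad r=(0,\ 2\tau^{-5}R^\top y,\ 0,\ 0).$$

Consider the undamped dynamics $x^+=A_0x+B_0u$. We have $Re^+=Re+2\tau^{-5}y$, and hence $y^+=-y$. Its trajectories are
$$\xi_j=\xi_0,\qquad y_j=(-1)^jy_0,\qquad s_j=(-1)^js_0,\qquad\chi_{j+1}=(-1)^j(s_0-Dy_0),$$
$$e_j=e_0+jF(\Theta)\xi_0+\tau^{-5}\big(1-(-1)^j\big)R^\top y_0 .$$
The trajectories of the plant are $\rho^j$ times these, so the gain is stabilizing.

Let $x_0=H_0a+\tau^{-8}a'$ with $a\in\mathcal B_\ell$ and $a'\in\mathcal B_n$. Then $\|y_0-Ja\|_\infty\le2\tau^{-3}$. The entries of $D$ and $F(\Theta)$ have modulus at most one, so
$$\begin{gathered}\|(\xi_j,e_j,s_j)\|_\infty\le2n(j+1),\qquad\|\chi_j\|_\infty\le3n\tau^{-3},\\ \|(v_j,y_j)\|_\infty\le2,\qquad\|r_j\|_\infty\le4\tau^{-5}.\end{gathered}\tag{10}$$
Multiply by $\rho^j$ and sum, using $\sum_j\rho^j=\tau$ and $\sum_j(j+1)\rho^j=\tau^2$. The four totals are $2n\tau^2$, $3n\tau^{-2}$, $2\tau$ and $4\tau^{-4}$. Each is at most half of its bound in (4). ∎

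*Proof of Proposition 2(ii).* Assume the conclusions of Lemma 1. Suppose that a gain sequence with at most $n$ changes has load at most $\Gamma$. We will find more than $n$ independent vectors in the graph of a single gain.

Let $\hat Z_j$ consist of the first $\ell$ columns of $\rho^{-j}Z_j$, and denote its block rows by $\xi_j,e_j,s_j,\chi_j,v_j,y_j,r_j$. These matrices follow the undamped dynamics (3) from $H_0$. Put $\mu_j=|v_j|_1+|y_j|_1$. Since $\rho^{-j}\le4$ for $j\le\tau$, the load bound and (4) give
$$\sum_{j\le\tau}\mu_j\le32\Gamma\ell\tau,\qquad\sum_{j\le\tau}|r_j|_1\le n^2\tau^{-3},\qquad\sum_{j\le\tau}|\chi_j|_1\le n^2\tau^{-1}.\tag{11}$$
By (3), it follows that for $j<\tau$,
$$|\xi_j-I|_1\le n^2\tau^{-3},\qquad|Dy_j-(-1)^jDJ|_1\le2n^2\tau^{-1}.\tag{12}$$

**Choice of three instants.** Split $[0,\tau)$ into $2n$ windows of length $2t$. The gain is constant on at least $n$ of them. On one of those, the sum of the $\mu_j$ is at most $128\Gamma\ell t$. Averaging over its first half, we find $j$ such that $j$, $j+1$ and $j+t$ lie in the window and
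$$\mu_j+\mu_{j+1}+\mu_{j+t}\le384\,\Gamma\ell.\tag{13}$$
Define
$$\Theta=\frac1t\sum_{i=j}^{j+t-1}v_i,\qquad\Phi=\frac{(-1)^j}2\,(y_j-y_{j+1}).$$
Since $\Gamma\ell\le d^{q-3}g$, both $|\Theta|_1$ and $|\Phi-J|_1$ are at most $\Lambda$ for large $d$. By (12), $|D(\Phi-J)|_1\le1$. So Lemma 1 applies to $\Theta$ and $\Phi$.

**Rank count.** Let $K$ be the gain used on the window. All columns of
$$\Big[\ \hat Z_j\quad\ \tfrac{(-1)^j}2(\hat Z_j-\hat Z_{j+1})\quad\ \tfrac1t(\hat Z_{j+t}-\hat Z_j)\ \Big]$$
lie in the range of $\bar K$, so this matrix has rank at most $n$.

Keep its block rows $\xi$, $y$ and $e$, in that order. By (3), $e_0=0$, and $e_{i+1}-e_i$ equals $F_0\xi_i+(F_1-F_0)v_i$ plus a block of $r_i$. Also $\|F_0\|,\|F_1\|\le n$. By (11)–(13), the retained submatrix is
$$\begin{bmatrix}I+O(n^2\tau^{-3})&O(n^2\tau^{-3})&O(n^2\tau^{-3})\\O(n^2)&\Phi&O(n^3\tau^{-1})\\O(n^3\tau)&O(n^3)&F(\Theta)+O(n^3\tau^{-3})\end{bmatrix},$$
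where the estimates are in spectral norm.

Multiply the block rows by $\tau^2$, $\tau^{1/2}$ and $1$, and divide the block columns by the same numbers. This preserves the rank. The result differs from $\operatorname{diag}(I_\ell,\Phi,F(\Theta))$ by $O(n^3\tau^{-1/2})=O(1/n)$.

By Lemma 1, the number of singular values of that block diagonal matrix that are $\ge1/2$ is at least
$$\ell+(kg-h)+(d-k+\tfrac12)g=n+5h.$$
They remain positive under a perturbation of norm $O(1/n)$. The rank therefore exceeds $n$, a contradiction. ∎

## Appendix C. Proof of the properties of the random matrices

We use three known facts.

1. **Small balls** [18, Corollary 2.4]. There is an absolute constant $c>0$ with the following property. For a vector $\omega$ of independent uniform signs, a non-zero linear map $\mathcal T$ and a fixed vector $a$,
$$\Pr\{\|\mathcal T\omega-a\|<\tfrac12\|\mathcal T\|_F\}\le2\exp(-c\|\mathcal T\|_F^2/\|\mathcal T\|^2).$$
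2. **Norms** [19, Theorem 4.4.5]. Consider a matrix with at most $n'$ rows and columns, whose entries are independent and are each either zero or a uniform sign. Its norm is $O(\sqrt{n'})$ with probability at least $1-2e^{-n'}$.
3. **Maurey's nets.** For each integer $\sigma\ge1$, every subset of $\{a\in\mathbb R^{n'}:|a|_1\le\lambda\}$ contains a Euclidean $2\lambda/\sqrt\sigma$-net of itself with at most $(2n')^\sigma$ points. Indeed, an average of $\sigma$ independent vertices of this ball, each with mean $a$, has mean square distance at most $\lambda^2/\sigma$ from $a$. For each possible average, retain one point of the subset within $\lambda/\sqrt\sigma$ of it, if there is one.

*Proof of Lemma 1(a).* First fix $\Theta$ and an orthogonal projection $\Pi$ of rank $(k-\frac12)g$ on $\mathbb R^{dg}$. Let $\Pi_i$ be its block column for vertex $i$. The numbers $\|\Pi_i\|_F^2$ are at most $g$ and sum to $(k-\frac12)g$. Those below $g/(2d)$ sum to less than $g/2$. Hence at least $k$ vertices have $\|\Pi_i\|_F^2\ge g/(2d)$.

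These vertices are not independent, so two of them are the tail $i_0$ and the head $i_1$ of an edge $f$. Block column $f$ of $\Pi F(\Theta)$ equals
$$\Pi_{i_0}G_{f,0}(I-\Theta_{ff})+\Pi_{i_1}G_{f,1}\Theta_{ff}+C,$$
where $C$ does not depend on $G_{f,0}$ or $G_{f,1}$.

One of $I-\Theta_{ff}$ and $\Theta_{ff}$ has at least $b/2$ singular values $\ge1/2$. Otherwise each would have norm below $1/2$ on a subspace of dimension above $b/2$. These subspaces share a non-zero vector, contradicting the fact that the two matrices sum to $I$.

Call that matrix $\Theta'$, and let $i$ and $G$ be the corresponding vertex and random block. Its singular value decomposition gives a matrix $Q'$ with $\|Q'\|\le2$ such that $Q=\Theta'Q'$ has $b/2$ orthonormal columns. Thus
$$2\|\Pi F(\Theta)\|_F\ge\|\Pi_iGQ+C'\|_F,$$
with $C'$ independent of $G$. The linear map $G\mapsto\Pi_iGQ$ has norm at most one, and its squared Frobenius norm is $\|\Pi_i\|_F^2\,b/2\ge d^3g^2/4$. Conditioning on the other signs, Fact 1 gives
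$$\Pr\{\|\Pi F(\Theta)\|_F<d^{3/2}g/8\}\le2\exp(-cd^3g^2/4).\tag{14}$$

We now make this uniform in $\Theta$ and $\Pi$. By Fact 2, $\|F_1-F_0\|=O(d^3\sqrt g)$ with probability $1-o(1)$. Fact 3 with $\sigma=g^2$ gives a net of $\{|\Theta|_1\le\Lambda\}$ with radius $2\sqrt g/d^2$ and size $\exp(O(g^2\log d))$. Moving $\Theta$ to this net changes $\|\Pi F(\Theta)\|_F$ by $O(dg)$.

The norm $\|F(\Theta)\|_F$ is bounded by a polynomial in $d$. Divide $[-1,1]^{dg\times dg}$ into cells of sufficiently small inverse polynomial width, and keep one projection of the given rank from each cell that contains one. This net has size $\exp(O(d^2g^2\log d))$. Moving $\Pi$ to it changes $\|\Pi F(\Theta)\|_F$ by at most one.

A union bound in (14) shows that, with probability $1-o(1)$, all such $\Pi$ and $\Theta$ satisfy
$$\|\Pi F(\Theta)\|_F\ge d^{3/2}g/8-O(dg)>\sqrt{dg}.$$
If $(k-\frac12)g$ of the $dg$ singular values of $F(\Theta)$ were below one, the projection onto their left singular vectors would violate this inequality. ∎

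*Proof of Lemma 1(b).* For a fixed unit vector $a\in\mathbb R^{kg}$, apply Fact 1 to the map $D\mapsto Da$. It gives $\|Da\|\ge\sqrt h/2=\sqrt g/8$, except with probability $2e^{-ch}$.

Apply Fact 3, with $\sigma=\lceil g/\sqrt d\rceil$, to the unit vectors satisfying $|a|_1\le\sqrt g/d$. The net has radius at most $2d^{-3/4}$ and size $\exp(o(h))$. By Fact 2, $\|D\|=O(\sqrt{dg})$ with probability $1-o(1)$. So, with probability $1-o(1)$, all these unit vectors satisfy
$$\|Da\|\ge\sqrt g/8-O(d^{-1/4}\sqrt g)\ge1.$$
By homogeneity,
$$\|a\|\le\|Da\|+\frac d{\sqrt g}\,|a|_1\qquad\text{for all }a\in\mathbb R^{kg}.$$

The singular values of a matrix sum to at most the sum of the Euclidean norms of its columns. For $\Phi-J$, this sum is therefore at most $1+d\Lambda/\sqrt g=1+g/d$. Hence at most $2+2g/d\le h$ of its singular values exceed $1/2$. All $kg$ singular values of $J$ equal one, so Weyl's inequality gives the claim. ∎
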